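# A dichotomy for cleaning data under systems of monotonicity constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

A largest subset of a data set that satisfies one monotonicity constraint can be found by a flow computation. We determine what happens under several constraints. We consider all finite systems of rules of the form "among records that agree on $Z$, the attribute $y$ is non-decreasing in the attributes $X$", where each attribute has one fixed linear order. These include all sets of functional dependencies. For every fixed system, restoring consistency by deleting as few records as possible is either polynomial or NP-hard, and the criterion that separates the two cases is decidable. The polynomial cases are solved by nesting bipartite matching, dynamic programming and submodular minimization. For data without ties we also classify every constraint that depends only on the attribute-wise comparison of two records.

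## 1 Introduction

Domain knowledge often says that one quantity should not decrease when certain others increase, and observed data often contradict it. Feelders, Velikova, and Daniels (2006) showed how to remove the contradictions optimally when there is one such constraint. Its violations form a partial order, so a largest consistent subset is a maximum antichain, which is found by a minimum flow. The remaining records are then relabeled.

Applications frequently supply more than one constraint:

1. There may be several responses, and the response of one constraint may be a predictor in another.
2. A constraint may hold only between records that agree on some other attributes.
3. The data may also have to satisfy keys and other functional dependencies.

The violations then need not form a partial order. We ask for which systems of constraints a largest consistent subset can still be found efficiently.

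The closest earlier result is the dichotomy of Livshits, Kimelfeld, and Roy (2018) for functional dependencies, which involve only equality. Constraints involving order are known in databases as order dependencies (Ginsburg and Hull 1983; Ng 1999). Karegar et al. (2021) solve the deletion problem for a single lexicographic order dependency, and Takhanov (2007) proves NP-hardness for one monotonicity constraint with arbitrary partially ordered labels. We know of no earlier classification for systems of order constraints.

We prove a decidable dichotomy for all fixed systems of the three kinds above, provided that each attribute is used with a single direction. It contains both the polynomial solvability result of Feelders et al. and the polynomial versus NP-hard classification of functional dependencies. (For the latter, Livshits et al. prove the stronger APX-hardness.) Some of the new polynomial cases are handled by a submodular extension of the flow algorithm.

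Section 2 gives the definitions and the theorems. Section 3 contains the algorithms and section 4 the hardness proofs. Section 5 shows that the criterion is decidable and applies it to examples, and section 6 concludes.

## 2 Preliminaries

Let $A$ be a set of $k$ attributes. A *record* is a vector $p\in\mathbb Q^A$. We write $p_X$ for its restriction to $X$ and compare restrictions in the product order. A data set is a finite list of records with positive integer weights.

A *rule* $(Z;X\to y)$ has a *context* $Z$, a *premise* $X$ and a *target* $y$, where $Z$, $X$ and $\{y\}$ are disjoint. The ordered pair $(p,q)$ violates it if

$$p_Z=q_Z,\qquad p_X\le q_X,\qquad p_y>q_y .$$

When $Z=\varnothing$ we write $X\to y$. When $X=\varnothing$ the rule is the functional dependency of $y$ on $Z$.

A *system* $\Sigma$ is a finite set of rules. Two records *conflict* if they violate a rule in either order. The conflicts are the edges of the *violation graph*, and $\mathrm{Clean}(\Sigma)$ is the problem of finding a maximum weight independent set in this graph. The system is fixed and the data set is the input.

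Whether $p$ and $q$ conflict depends only on the *sign vector* $s=\operatorname{sgn}(q-p)$. We call $s$ *conflicting* or *admissible* accordingly. Its *zero set* is $\{a:s_a=0\}$, and $s$ is *strict* if this set is empty.

A set $E\subseteq A$ is *closed* if $Z\cup X\subseteq E$ implies $y\in E$ for every rule. The least closed superset of $B$ is $\mathrm{cl}(B)$. We use three elementary properties.

- **(P1)** The zero set of an admissible vector is closed. If $E$ is closed, the vector that is $0$ on $E$ and $1$ elsewhere is admissible.
- **(P2)** If $s$ and $t$ are admissible and nowhere have opposite signs, then $\operatorname{sgn}(s+t)$ is admissible. Indeed, a rule violated by the sum is violated by a summand that is nonzero at its target.
- **(P3)** For every rule, the vector that is $0$ on $Z$, $-1$ at $y$ and $1$ elsewhere is conflicting.

For $B\subseteq A$, the system $\Sigma/B$ on $A\setminus B$ is obtained by dropping the rules with target in $B$ and erasing $B$ from the other rules. It describes the conflicts between records that agree on $B$, so $\mathrm{Clean}(\Sigma/B)$ is a special case of $\mathrm{Clean}(\Sigma)$. Its closed sets correspond to the closed supersets of $B$.

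A system is *reduced* if $\varnothing$ is closed. We distinguish three types of reduced system. A reduced system may have none of them.

- **Free.** Every rule has a nonempty context.
- **Chain.** For some $F\subseteq A$ with $|F|\ge2$, a strict vector is admissible exactly when it is constant on $F$. By (P3), $F$ contains the target of every rule with empty context.
- **Flow.** The system contains a rule $X\to y$ with $|X|\ge2$, and every rule with empty context has target $y$ and a premise containing $X$.

The types exclude each other, since the fraction of strict vectors that conflict is respectively $0$, at least $1/2$, and in $(0,1/4]$.

A system *respects* a set $X$ if conflicting records are always comparable on $X$. Consider an induced path $v_0,\dots,v_n$, $n\ge1$, in a violation graph of such a system. An end $v$ is *low* if no other record $v'$ of the path has $v'_X\le v_X$. It is *high* if none has $v'_X\ge v_X$. The path is *bad for $X$* if either

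- $n$ is even, one end is low and the other is high, or
- $n$ is odd, and the ends are both low or both high.

**Definition.** A reduced system is *tame* in the following three cases.

1. It is free and has at most two inclusion-minimal contexts. If there are two, they have the same closure.
2. It is of chain type, and every sign vector that equals $1$ on $F$ is admissible.
3. It is of flow type, any two conflicting records can be named $p,q$ so that
$$p_X\le q_X\quad\text{and}\quad p_y\ge q_y,\tag{1}$$
and $\Sigma/\{y\}$ has no bad path for $X$.

**Theorem 1.** *Fix a system $\Sigma$. If $\Sigma/E$ is tame for every closed set $E$, then $\mathrm{Clean}(\Sigma)$ is solvable in polynomial time. Otherwise it is NP-hard, even with unit weights. It is decidable which case applies.*

Without ties, arbitrary comparison constraints can be classified. A *double cube* is a set $\{s\in\{\pm1\}^A:s_F=\pm\sigma\}$, where $F\ne\varnothing$ and $\sigma\in\{\pm1\}^F$.

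**Theorem 2.** *Fix $S\subseteq\{\pm1\}^A$ with $S=-S$. Consider data sets in which no two records agree on any attribute, and let $p,q$ conflict when $\operatorname{sgn}(q-p)\in S$. A maximum weight independent set can be found in polynomial time if $S$ or its complement is a double cube. Otherwise the problem is NP-hard.*

## 3 Three polynomial algorithms

Throughout this section $\Sigma/E$ is tame for every closed $E$. Every $\Sigma/B$ inherits this property. By induction on $k$, we may therefore use polynomial algorithms for all $\Sigma/B$ with $B\neq\varnothing$.

If $\Sigma$ is not reduced, some attribute must be constant in a consistent set, and we try each of its values. Otherwise $\Sigma$ is tame, and we proceed according to its type.

### 3.1 Free systems: matching

This case follows Livshits et al. (2018). If there are no rules, we keep all records. If there is one minimal context $W$, records that differ on $W$ never conflict, so we solve each $W$-class separately.

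Suppose there are two minimal contexts $W_1,W_2$. Call the $W_1$-classes *rows* and the $W_2$-classes *columns*. Records in different rows and different columns do not conflict. Records that share only a row or only a column do conflict, by (P1) and the equality of the closures. We solve each intersection of a row and a column recursively. We then take a maximum weight matching between rows and columns, with these optima as weights.

### 3.2 Chain systems: dynamic programming

We give a closed set $E$ the type of $\Sigma/E$, and write $F_E$ or $X_E$ for the associated set. A rule is *active* at $E$ if its context lies in $E$ and its target does not. A closed set is *wide* if it is free or of flow type. The set $A$ is wide.

**Lemma 3.** *The intersection of two wide sets is wide.*

*Proof.* Suppose that $E,E'$ are wide and $D=E\cap E'$ is of chain type. Take a rule active at $D$, with target $y\in F_D$, and take $a\in F_D\setminus\{y\}$. We may assume $y\notin E$. The rule is then active at $E$, so $E$ is of flow type with target $y$. Choose $b\in X_E\setminus\{a\}$.

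Consider the vectors $s$ with zero set $D$ such that $s_y=s_b=1$ and $s_a=-1$. All of them conflict. Replacing the entries on $E$ by zeros gives an admissible vector, because $s_y=s_b$.

We can choose $s$ so that replacing the entries on $E'$ by zeros also gives an admissible vector. If $E'$ is free, any choice works. Otherwise let $F'$ consist of $X_{E'}$ and the target of $E'$, so that $|F'|\ge3$. If $F'$ contains an attribute outside $\{y,a,b\}$, one of the two signs of that attribute works. If not, then $F'=\{y,a,b\}$. Our rule is then active at $E'$, the target of $E'$ is $y$, and $s_y=s_b$ suffices again.

Now (P2) makes $s$ admissible, a contradiction. ∎

Hence there is a least wide set $E^*$. It is nonempty, because $\varnothing$ is of chain type. The *blocks* of the data set are its $E^*$-classes.

**Lemma 4.** *The blocks can be sorted in polynomial time so that the following holds. If the block of $p$ precedes the block of $q$ and $s=\operatorname{sgn}(q-p)$ is admissible, then the zero set $E$ of $s$ is of chain type and $s=1$ on $F_E$.*

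*Proof.* We first show that every closed $D\subsetneq E^*$ has an active rule with target in $E^*$. Suppose not. Then all rules active at $D$ are active at $E^*$, so $E^*$ is of flow type and these rules share its target $y$.

Take $a\in F_D\setminus\{y\}$. The vector that is $0$ on $D$, $1$ at $a$ and $-1$ elsewhere conflicts. Its negative is positive at $y$ and violates no rule. So the vector itself violates an active rule, whose premise must lie in $D\cup\{a\}$. This contradicts $|X_{E^*}|\ge2$.

Start with $E_0=\varnothing$. Let $Y_j$ be the set of targets in $E^*$ of rules active at $E_j$, and put $E_{j+1}=\mathrm{cl}(E_j\cup Y_j)$. The sequence increases until $E_m=E^*$. Sort the blocks lexicographically by the key

$$\Big(\sum_{y\in Y_0}p_y,\ \dots,\ \sum_{y\in Y_{m-1}}p_y\Big),$$

breaking ties arbitrarily.

For $p,q$ as in the statement, $E$ is closed and does not contain $E^*$. Thus it is of chain type and $s$ is constant on $F_E$. Let $j<m$ be largest with $E_j\subseteq E$. The two keys agree before position $j$. The set $Y_j\setminus E$ is nonempty, and it lies in $F_E$ because its elements are targets of rules active at $E$. So the keys differ at position $j$, with the sign that $s$ has on $F_E$. By the sorting, this sign is positive. ∎

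**Lemma 5.** *There is a constant $h=h(k)$ with the following property. For any cut of the sorted list of blocks, there are no records $p_1,\dots,p_h$ before the cut and $q_1,\dots,q_h$ after it such that $p_i$ and $q_j$ conflict exactly when $i=j$.*

*Proof.* Color each pair $i<j$ by the zero sets of $q_j-p_i$ and $q_i-p_j$. For large $h$, Ramsey's theorem gives $r=k+3$ indices, renamed $1,\dots,r$, whose pairs all have the same color $(E,E')$.

On $E$ we have $p_1=\dots=p_{r-1}=q_2=\dots=q_r$. In particular $p_3=q_2$ on $E$, so $E\subseteq E'$. By symmetry $E=E'$.

By Lemma 4, $q_j>p_i$ on every attribute of $F_E$ whenever $i\ne j$. On one such attribute, $q_i\le p_i$ holds for at most one $i$, since two indices would give $q_i\le p_i<q_j\le p_j<q_i$. Hence one of the $k+1$ indices $2,\dots,r-1$ has $q_i-p_i$ zero on $E$ and positive on $F_E$. Since $\Sigma/E$ is tame, $p_i$ and $q_i$ do not conflict, a contradiction. ∎

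We now use the standard dynamic program for cuts without large induced matchings (Belmonte and Vatshelle 2013; Bui-Xuan, Telle, and Vatshelle 2013), with blocks in place of vertices.

Let $B_1,\dots,B_t$ be the sorted blocks. For $K\subseteq B_1\cup\dots\cup B_i$, let $N_i(K)$ be the set of records in later blocks that conflict with a member of $K$. In a minimal subset of $K$ with the same value of $N_i$, every member has a private neighbor. By Lemma 5 this subset has fewer than $h$ members. So the family $\mathcal N_i$ of all sets $N_i(K)$ can be listed in polynomial time.

Join $N\in\mathcal N_{i-1}$ to $N'\in\mathcal N_i$ by an arc if $N\setminus B_i\subseteq N'$. The length of the arc is the optimum on those records of $B_i\setminus N$ whose neighbors in later blocks all lie in $N'$. It is computed with the algorithm for $\Sigma/E^*$.

Along any path from $\mathcal N_0$ to $\mathcal N_t$, the union of the block solutions is independent. Conversely, the prefixes of an independent set define a path whose length is at least the weight of that set. A longest path therefore gives an optimal solution.

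### 3.3 Flow systems: submodular minimization

Rename the observed values of $y$ as labels $1<\dots<L$. By (1), records with different labels conflict exactly when they violate $X\to y$.

Let $f$ be a monotone map from the observed $X$-values to the labels. Let $D_f$ consist of the records with $p_y=f(p_X)$, and let $G(f)$ be the maximum weight of an independent subset of $D_f$. Within $D_f$, only records with the same label can conflict. So $G(f)$ is computed by $L$ calls to the algorithm for $\Sigma/\{y\}$.

Every independent set $I$ lies in some $D_f$. Indeed, let $f(c)$ be the largest label of a record $p\in I$ with $p_X\le c$, or $1$ if there is none. It remains to maximize $G$.

**Lemma 6.** $G(f\vee f')+G(f\wedge f')\ge G(f)+G(f')$, *where $\vee$ and $\wedge$ are the pointwise maximum and minimum.*

*Proof.* Fix a label $l$. Let $I$ and $I'$ be the records with label $l$ in optimal subsets of $D_f$ and $D_{f'}$. We redistribute them into independent subsets of $D_{f\vee f'}$ and $D_{f\wedge f'}$.

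A record of $I\cup I'$ at which $f=f'=l$ belongs to both of these sets. Any other record is *bound*. It is $\vee$-bound if $f\wedge f'<l$ there, and then it belongs only to $D_{f\vee f'}$. It is $\wedge$-bound if $f\vee f'>l$ there, and then it belongs only to $D_{f\wedge f'}$.

Put $I\cap I'$ in both new subsets. The violation graph on the remaining records is bipartite, with sides $I\setminus I'$ and $I'\setminus I$. In each component we send one side to each new subset, which preserves independence and total weight. Each bound record prescribes one of the two ways of doing this.

Suppose that two records in a component prescribe different ways. Take a shortest path between two such records, with ends $v,v'$. It is induced, and $f=f'=l$ at its interior records. By monotonicity, no interior record lies weakly below a $\vee$-bound end in $X$, and none lies weakly above a $\wedge$-bound end. There are three cases.

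- Both ends are $\vee$-bound. They lie on opposite sides, so the length is odd. One end has $f=l>f'$ and the other has $f'=l>f$, so they are incomparable on $X$. Both are low.
- Both ends are $\wedge$-bound. Symmetrically, the length is odd and both are high.
- The end $v$ is $\vee$-bound and $v'$ is $\wedge$-bound. They lie on the same side, say in $I$, so the length is even. Since $f'(v_X)<l<f'(v'_X)$, we have $v'_X\not\le v_X$. So $v$ is low and $v'$ is high.

In each case the path is bad, contrary to tameness. Summing over $l$ proves the lemma. ∎

Encode $f$ as $\{(c,l):2\le l\le f(c)\}$. These sets are exactly the up-sets of an explicit partial order, and $-G$ is submodular on them. A submodular function on the up-sets of a given partial order can be minimized in polynomial time from an evaluation oracle (Grötschel, Lovász, and Schrijver 1988; Schrijver 2000). This proves the first assertion of Theorem 1.

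When records with equal labels never conflict, $G$ is modular, and we recover the problem that Feelders et al. (2006) solve by a flow.

## 4 The remaining systems are NP-hard

Since $\mathrm{Clean}(\Sigma/E)$ is a special case of $\mathrm{Clean}(\Sigma)$, it suffices to prove that every reduced system that is not tame is NP-hard.

We reduce from maximum independent set in a cubic planar graph $H$ (Garey and Johnson 1979). Inserting two vertices in an edge raises the independence number by exactly one (Poljak 1974). It is therefore enough to realize, as a violation graph, a subdivision of $H$ with an even number of new vertices on every edge.

Let $H'$ be the subdivision in which each edge $e=ab$ becomes the path $a,(a,e),(b,e),b$. We identify the vertices and edges of $H$ with distinct integers in $\{1,\dots,M-1\}$, numbering the vertices first.

### 4.1 Crossing constraints

The first lemma holds for any symmetric set of conflicting sign vectors.

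**Lemma 7.** *Let $u,v$ be sign vectors with disjoint supports. Let $u'$ have the same support as $u$, and let the support of $v'$ lie in that of $v$. If $u+v$ and $u-v$ are admissible, while $u'+v$ and $u+v'$ conflict, then the problem is NP-hard.*

*Proof.* Give the vertex $a$ the record $100(au+av)$. Give $(a,e)$ the record

$$100(au+ev)+10u'+tu+\delta v'.$$

Here $t\in\{1,2,3\}$ is the position of $e$ among the edges at $a$, and $\delta$ is $1$ if $a$ is the larger end of $e$ and $0$ otherwise.

The sign vector from $a$ to $(a,e)$ is $u'+v$. For $a<b$, the sign vector from $(a,e)$ to $(b,e)$ is $u+v'$. Every other pair has a sign vector $\pm u\pm v$. The violation graph is thus $H'$. ∎

For strict vectors $a,b$, let $[a,b]$ be the set of strict vectors that agree with $a$ wherever $a$ and $b$ agree. Let $T$ be the set of admissible strict vectors. Writing $a=u+v$ and $b=u-v$ in Lemma 7, we see that the problem is NP-hard, on data without ties, unless

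$$[a,b]\subseteq T\ \text{ or }\ [a,-b]\subseteq T\qquad\text{for all }a,b\in T.\tag{2}$$

**Lemma 8.** *If $T=-T$ satisfies (2), then $T$ or its complement is a double cube.*

*Proof.* The set of all strict vectors is a double cube, so assume that $T$ and its complement are nonempty. Write $a^B$ for $a$ with its signs on $B$ reversed. Choose $a\in T$ and $i$ with $a^{\{i\}}\notin T$. The family $\mathcal B=\{B\subseteq A\setminus\{i\}:a^B\in T\}$ determines $T$.

For $B\in\mathcal B$, the set $[a,-a^B]$ contains $a^{\{i\}}$, so $[a,a^B]\subseteq T$. Hence $\mathcal B$ is closed under taking subsets. Let $V$ be its union. If $V\in\mathcal B$, then $T$ is a double cube with $F=A\setminus V$.

Otherwise take any maximal $B\in\mathcal B$ and any $j\in V\setminus B$. The set $[a^B,a^{\{j\}}]$ contains $a^{B\cup\{j\}}\notin T$. So $T$ contains $[a^B,-a^{\{j\}}]$, and with it $a^{A\setminus\{i,j\}}$. By maximality, $B=A\setminus\{i,j\}$.

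Let $C$ be the set of all $j$ that arise in this way. The sets outside $\mathcal B$ are exactly the supersets of $C$. So the complement of $T$ is a double cube with $F=C\cup\{i\}$. ∎

*Proof of Theorem 2.* Hardness follows from Lemmas 7 and 8. For a double cube, reverse attributes so that $\sigma$ is positive, and order the records by dominance on $F$. If $S$ is the double cube, we need a maximum weight antichain, which is found by a flow (Möhring 1985). If its complement is, we need a maximum weight chain, which is a longest path. ∎

**Lemma 9.** *A reduced system is NP-hard unless it is free, or a tame chain system, or a flow system that satisfies (1).*

*Proof.* We may assume (2). By (P1), $T$ contains the all-ones vector. If $T$ contains all strict vectors, the system is free by (P3). If $T$ is a smaller double cube, the system is of chain type.

Otherwise the complement of $T$ is a double cube with $|F|\ge3$, and $\sigma$ is not constant. Consider a rule $X'\to y'$. Every strict vector that is $1$ on $X'$ and $-1$ at $y'$ lies in this double cube. Hence $y'\in F\subseteq X'\cup\{y'\}$, and $y'$ is the unique attribute $y$ at which $\sigma$ has its minority sign. Put $X=F\setminus\{y\}$. The vector that is $1$ on $X$ and $-1$ elsewhere conflicts, which requires a rule with premise exactly $X$. So the system is of flow type.

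Suppose a chain system has a conflicting vector $d$ that equals $1$ on $F$. Let $u$ and $v$ be the indicator vectors of $F$ and $A\setminus F$. Let $u'$ have support $F$ and both signs, and put $v'=d-u$. Lemma 7 applies.

Suppose a flow system fails (1). Let $c$ be the conflicting vector that is $-1$ at $y$ and $1$ elsewhere. There are a conflicting vector $d$ and attributes $i,j\in X\cup\{y\}$ with $d_i=c_i$ and $d_j=-c_j$. Write $d=u+v'$ and $c=u'+v$, where $u,u'$ are the parts on $\{i,j\}$. The strict vectors $u\pm v$ are admissible because of their signs at $i$ and $j$. Lemma 7 applies again. ∎

### 4.2 Free systems

**Lemma 10.** *A free system that is not tame is NP-hard.*

*Proof.* For each minimal context $W_i$, let $c_i$ be a conflicting vector with zero set $W_i$, as given by (P3).

First suppose there are exactly two minimal contexts, with $W_2\not\subseteq C=\mathrm{cl}(W_1)$. Let $t$ be the admissible vector that is $0$ on $C$ and $1$ elsewhere. Give $a$ the record $ac_2+at$, and give $(a,e)$ the record $ac_2+et+Mc_1$.

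The edges of $H'$ have sign vectors $\pm c_1$ and $\pm c_2$. Pairs $(a,e),(a,e')$ have sign vectors $\pm t$. Every other pair differs on the attributes of $W_1\setminus W_2$ and on those of $W_2\setminus C$, and so agrees on no context. The violation graph is $H'$.

Now suppose there are three distinct minimal contexts $W_1,W_2,W_3$. By König's edge coloring theorem for bipartite graphs, the incidences $(a,e)$ can be colored with $1,2,3$ so that incidences sharing a vertex or an edge have different colors. Place $a$ at $(a,a,a)\in\mathbb Z^3$. For $e=ab$, place $(a,e)$ at the point obtained from $(a,a,a)$ by writing $b$ in the coordinate given by its color.

Two of these points differ in exactly one coordinate if and only if they are adjacent in $H'$. This is immediate along the path of one edge. Points that do not lie on a common such path have at most one value $a$ in common. If both contain $a$ twice, they are incidences at $a$ of different colors, and they agree in only one coordinate.

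Give the point $\alpha$ the record $\sum_{i=1}^3\alpha_iM^ic_i$. Adjacent points have a sign vector $\pm c_i$. If two points differ in coordinates $i$ and $j$, their records can agree only within $W_i\cap W_j$, because the powers of $M$ prevent cancellation. By minimality this set contains no context. Again the violation graph is $H'$. ∎

### 4.3 Bad paths

**Lemma 11.** *A flow system that satisfies (1) is NP-hard if $\Sigma/\{y\}$ has a bad path for $X$.*

*Proof.* We first realize a bipartite subdivision of $H$, and then use the bad path to correct the parities.

The points of $\mathbb Z^3$ with coordinate sum $0$ or $1$, joined when comparable, form the hexagonal lattice. The graph $H$ has a grid drawing of polynomial size, computable in polynomial time (Valiant 1981). After enlarging it by a constant factor, we can follow its edges by lattice paths in separate corridors, with room for a short detour in each.

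This gives a subdivision of $H$ that is an induced subgraph of the lattice. Using the detours, we arrange that each path contains, away from its ends, both of the following:

- an edge parallel to the unit vector $e_3$;
- a point $w$ whose two neighbors are $w-e_1$ and $w-e_2$.

Split $X$ into nonempty parts $X_1,X_2$, and call $-p_y$ the *height* of a record $p$. Represent a lattice point $w$ by a record with value $w_1$ on $X_1$, value $w_2$ on $X_2$, height $w_3$, and zeros elsewhere. Put $\eta=1/10$. Add $\eta$ to the $X$-values and heights at points of sum $1$, and subtract $\eta$ at points of sum $0$.

By (1), two records can conflict only if they are comparable in $X$ and height together. Comparable records of different heights do conflict. So the violation graph is our subdivision.

Scale the bad path $v_0,\dots,v_n$ so that its $X$-values have absolute value below $\eta$. A *copy at $w$* is obtained by adding $w_1$ on $X_1$ and $w_2$ on $X_2$, and choosing a common height. We modify each lattice path that has an odd number of interior vertices once, as described below.

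In $X$ and height, every record will stay within $2\eta$ of a lattice point or an edge midpoint. Two incomparable points of this kind differ by at least $1/2$ in both directions. So only records at comparable points need to be checked.

*Even $n$.* Let $v_0$ be low and $v_n$ high. Take an edge from $w$ to $w+e_3$, with records $\ell$ and $h$. Insert a copy at $w$ with height $w_3+\frac12$. Give $h$ the $X$-values of $v_0$, and give $\ell$ those of $v_n$.

Within the copy, $h$ conflicts only with $v_0$, and $\ell$ only with $v_n$. The records $\ell$ and $h$ no longer conflict, since $(v_n)_X\not\le(v_0)_X$. They still conflict with their other neighbors. We have inserted $n+1$ vertices, an odd number.

*Odd $n$.* Negating all records of the bad path if necessary, we may assume that both ends are low. Then $v_0$ exceeds $v_n$ on some $x_1\in X$, and $v_n$ exceeds $v_0$ on some $x_2\in X$. Choose the split of $X$ with $x_1\in X_1$ and $x_2\in X_2$.

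Take a point $w$ with neighbors $w-e_2$ and $w-e_1$, whose records are $\ell_0$ and $\ell_n$ respectively. Replace the record of $w$ by a copy at $w$ with height $w_3-2\eta$, together with two records $h_0,h_n$. These have height $w_3+\eta$ and the $X$-values of $v_0,v_n$. Give $\ell_0$ the $x_1$-value of $h_0$, and give $\ell_n$ the $x_2$-value of $h_n$.

Within the copy, $h_0$ conflicts only with $v_0$, and $h_n$ only with $v_n$. The records $h_0$ and $h_n$ are incomparable. The record $\ell_0$ conflicts with $h_0$ and with its other neighbor. It is smaller on $x_2$ than $h_n$ and the copy, but exceeds $h_n$ on $x_1$ and exceeds the copy in height. So it conflicts with none of these. The same argument applies to $\ell_n$. We have replaced one vertex by a path of $n+3$ vertices, again an odd increase.

In both cases every edge of $H$ ends up with an even number of new vertices. ∎

Lemmas 9, 10 and 11 prove the second assertion of Theorem 1.

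## 5 Applying the criterion

### 5.1 Decidability

All conditions in the definition of tameness are finite checks, except the absence of bad paths. We now bound the length of a shortest bad path. Braces around single attributes are omitted.

**Lemma 12.** *Suppose that in a system $\Gamma$, records with different $y$ conflict exactly when they violate $X'\to y$. Suppose also that $\Gamma/y$ respects $X'$ and has no bad path for $X'$. Then $\Gamma$ has no bad path for $\{y\}$ or for any $X\subseteq X'$.*

*Proof.* Cut an induced path into maximal runs of constant $y$. Consider a run with at least two records. If the outside neighbor of one of its ends has smaller $y$, that end is low for $X'$ in the run, because the path is induced. If the neighbor has larger $y$, the end is high. For a run with one record, the two neighbors cannot have $y$-values on opposite sides, since they would then conflict.

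So an interior run has an even number of edges exactly when its two neighbors lie on the same side in $y$. Consequently, two edges between runs change $y$ in the same direction exactly when their positions on the path have the same parity.

In a bad path for $\{y\}$, the first and last edges change $y$ in the same direction while $n$ is even. This is impossible.

For $X\subseteq X'$, give a low end an imaginary further neighbor with smaller $y$, and give a high end one with larger $y$. The statement about runs then holds for the end runs too. Comparing the imaginary edges, at positions $0$ and $n+1$, shows that the path is not bad. ∎

**Lemma 13.** *Let $\Gamma$ have $k$ attributes and respect $X$, and let $\Gamma/E$ be tame for every closed $E$. If there is a bad path for $X$, there is one with at most $2k+7$ records.*

*Proof.* We use induction on $k$. The existence of a bad path implies $X\ne\varnothing$. We may assume that no bad path has three records. Then:

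$(*)$ If $p_X\le q_X\le r_X$ are distinct and $q$ conflicts with both $p$ and $r$, then $p$ conflicts with $r$.

When $|X|=1$, a bad path has a low end and a high end, so its length is even and at least four. A *module* is a set of records such that every other record conflicts with all of it or none of it. An induced path of this length meets a module in at most one record, unless it lies inside the module.

*Case 1: $\Gamma$ is not reduced.* Records that differ on $C=\mathrm{cl}(\varnothing)$ conflict. Since $\Gamma$ respects $X$, we have $X=\{x\}$. If $x\notin C$, take $p=0$, take $q=1$ everywhere, and let $r$ be $0$ on $C$ and $2$ elsewhere. This violates $(*)$. If $x\in C$, the ends of a bad path would conflict, which is impossible.

*Case 2: $\Gamma$ is free.* If some attribute $e$ lies in every context, it is constant along paths, and we apply induction to $\Gamma/e$ and $X\setminus\{e\}$.

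Otherwise there are two disjoint minimal contexts $W_1,W_2$, and every vector with zero set $W_1$ or $W_2$ conflicts. If neither contains $X$, let $q-p$ and $r-q$ be the indicator vectors of their complements. This violates $(*)$. So we may assume $X\subseteq W_1$, and then $|X|=1$ because $\Gamma$ respects $X$.

The intersections of rows and columns are modules. A bad path therefore alternates between edges within a row and edges within a column. Its first and last edges change $X$, so both lie within columns. Its length is then odd, a contradiction.

*Case 3: $\Gamma$ is of flow type, with rule $X'\to y$.* If $|X|\ge2$, then $X\subseteq X'$, because $\Gamma$ respects $X$. Suppose $X=\{x\}$ with $x\notin X'\cup\{y\}$. Take $p=0$ and $r=2$ everywhere, and let $q$ be $3$ on $X'$, $-1$ at $y$ and $1$ elsewhere. This violates $(*)$. In all remaining cases Lemma 12 excludes bad paths.

*Case 4: $\Gamma$ is of chain type.* We have $X=\{x\}$, since otherwise some strict vector has both signs on $X$ and both signs on $F$. Suppose $F$ has two attributes other than $x$. Take $p=0$ and $r=2$ everywhere, and let $q$ be $3$ and $-1$ on these two attributes and $1$ elsewhere. This violates $(*)$. Hence $F=\{x,w\}$.

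By tameness, pairs in which $x$ and $w$ change in the same direction never conflict. Pairs in which they change in opposite directions always conflict. To see this, break their ties arbitrarily. The result violates a rule with empty context and target in $F$, and the original pair violates the same rule.

If $\Gamma/w$ has a bad path for $x$, induction finishes the proof. If $\Gamma/x$ has a bad path for $w$, take a short one by induction and add two records. The first has smaller $x$, and its $w$ is just above that of the low end. The second has larger $x$, and its $w$ is just below that of the high end. This is a bad path for $x$ within the bound.

Assume that neither of these paths exists. If $w\in\mathrm{cl}(x)$ or $x\in\mathrm{cl}(w)$, Lemma 12, applied to $x\to w$ or $w\to x$, excludes bad paths.

Otherwise the arguments above apply to $\Gamma/w$ and $\Gamma/x$. Both are reduced. If either is of chain type, its set $F$ has two elements, one of which is $x$ or $w$ respectively.

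Write sign vectors as $(s_x,s_w,u)$. Let $R$ be the set of $u$ for which $(1,0,u)$ conflicts, and $R'$ the set for which $(0,-1,u)$ conflicts. By (P2), any $u\notin R$ and $u'\notin R'$ have opposite signs somewhere. In particular, $R$ and $R'$ cover all strict $u$.

Each of $R,R'$ contains at most half of the strict $u$, with equality only for chain type. So both systems are of chain type, with sets $\{x,z\}$ and $\{w,z\}$ for the same attribute $z$. By tameness, $u_z=1$ implies $u\notin R$, and $u_z=-1$ implies $u\notin R'$. The observation about opposite signs now gives

$$R=\{u:u_z\le0\},\qquad R'=\{u:u_z\ge0\}.$$

Suppose two conflicting records agree on $x,w$ and differ on $z$. After translation and scaling, they are the third and fourth records of the bad path with $(x,w,z)$-values

$$(-1,-1,0),\ (0,-2,0),\ (0,0,0),\ (0,0,1),\ (1,0,1),\ (1,2,1),\ (2,1,0).$$

If there are no such records, the $\{x,w,z\}$-classes are modules. Orienting the conflicts between them in the direction of increasing $(x,-w)$ gives a transitive relation. The edges of a bad path must then alternate in direction. Its first and last edges have the same direction, so its length is odd, a contradiction. ∎

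To decide the criterion, inspect the closed sets in order of decreasing size and stop at the first failure. When $E$ is of flow type and satisfies (1), Lemma 13 applies to $\Sigma/(E\cup\{y\})$. Only finitely many order types of at most $2k+7$ records then have to be examined. This completes the proof of Theorem 1.

### 5.2 Examples

Table 1 gives the outcome for some small systems.

**Table 1: Complexity of cleaning**

| | System | Complexity | Reason |
|---|---|---|---|
| 1 | $x_1\to y,\ \ x_2\to y$ | polynomial | dynamic programming |
| 2 | $(x_1;\varnothing\to y),\ \ (x_2;\varnothing\to y)$ | NP-hard | contexts with different closures |
| 3 | $(x_2;x_1\to y),\ \ (x_1;x_2\to y)$ | NP-hard | contexts with different closures |
| 4 | $x_1x_2\to y_1,\ \ x_1x_2\to y_2$ | NP-hard | none of the three types |
| 5 | $x_1x_2\to y,\ \ (x_1y;\varnothing\to w)$ | NP-hard | bad path |
| 6 | $x_1x_2\to y,\ \ (x_1x_2y;\varnothing\to w),\ \ (x_1wy;\varnothing\to x_2)$ | polynomial | submodular minimization over matchings |

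System 2 is one of the hard sets of functional dependencies of Livshits et al. (2018). System 1 shows that it becomes easy when the dependencies are required to be monotone.

System 3 says that $y$ is non-decreasing in each predictor when the other is held fixed. For functions on a full grid this is equivalent to $x_1x_2\to y$. On observed data the first formulation is NP-hard, while the second is polynomial.

System 4 has two labels. Any consistent subset can be extended by relabeling the other records, one label at a time. Minimizing the number of relabeled records is therefore NP-hard with two predictors and two labels.

In system 5, a bad path has $(x_1,x_2,w)$-values $(0,0,0),(0,1,1),(0,2,0)$. In system 6, each evaluation of the function $G$ of section 3.3 consists of bipartite matching problems.

## 6 Conclusions

We have classified optimal deletion under every fixed system of monotonicity rules with equality contexts, for linearly ordered attributes with one direction each. Unless P = NP, nesting the three algorithms of section 3 solves every such system that has a polynomial algorithm. On data without ties, and under the same assumption, antichains and chains of a dominance order are the only tractable pairwise comparison constraints.

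The exponent of the running time depends on the system, and the bound obtained from Ramsey's theorem is large. Two extensions remain open: data with ties when an attribute is used in opposite directions by different rules, and repairs that minimize the number of changed values.
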